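\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ovf}{\mathsf{ovf}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\polylog}{polylog}

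\title{On the Cost of Real-Time Reporting under\\ Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The event-level reports of the Attribution Reporting API satisfy local
differential privacy (DP) and are sent while the user's data is still being
generated. They rely on randomized response, which happens to be implementable
without knowing the future. In this work, we determine what it costs to run an
\emph{arbitrary} local protocol in this way.

For any constant privacy parameter, we show that every task on streams of
length $T$ that can be solved with one round of offline reports from $n$
devices can be solved in real time, without interaction, by
$\widetilde O(n)\log^2 T$ devices. The factor $\log^2T$ is necessary. If the
offline protocol has $R$ rounds, then $(n\log T)^{O(R)}$ devices suffice and
$(n/\polylog T)^{R}$ can be necessary, so the gap becomes exponential with
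logarithmically many rounds. Our real-time protocols satisfy pure DP even when
the streams are chosen in response to earlier reports.
\end{abstract}

\section{Introduction}

Advertisers want to know which ads lead to purchases, and they want to know
while a campaign is still running. The \emph{event-level reports} of the
Attribution Reporting API (ARA) were designed to tell them without third-party
cookies. The browser records the conversions that follow an ad and sends a
noisy account of them at the end of each reporting window. No trusted server is
involved, so the guarantee is \emph{local} differential privacy
(DP)~\cite{Warner65,DMNS06,KLNRS11}. The same pattern is common in
telemetry~\cite{EPK14}. A device sees a stream of events, one privacy budget
protects the whole stream, and a report cannot depend on events that have not
yet happened.

Ghazi et al.~\cite{GHH25} modeled event-level reports as \emph{interactive
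randomized response} (IRR), and proved that IRR is private even when the data
reacts to earlier reports. Randomized response can run in real time because it
either tells the truth or ignores its input, and it can choose between the two
at the start. Unfortunately, it is a poor randomizer when there are many
possible streams. Better randomizers hash the input or correlate it with a
random vector~\cite{DJW13,BS15}, and they read all of it before they say
anything.

This leaves a basic question. Suppose that an analyst has one question about
the population at each of $T$ steps, and could answer all of them if the
devices reported at the end. How many more devices are needed to answer each
question on time? Rerunning the offline protocol on fresh devices at each step
costs a factor of $T$. With a trusted curator, answering queries online can be
exponentially harder than answering them offline~\cite{BSU17}. In the local
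model, real-time protocols have been designed one problem at a time, and we
know of no earlier conversion that applies to arbitrary randomizers or to
nonlinear tasks.

\paragraph{Our Contributions.}
We answer this question for all tasks, and find that the cost is governed by
the interactivity of the offline protocol. Suppose that it uses $n$ devices,
and that the privacy parameter and the failure probability are constants.
\begin{itemize}
\item Every one-round protocol can be simulated in real time, without
  interaction, by $\widetilde O(n)\log^2T$ devices
  (Theorem~\ref{thm:one}). A simple question about conversion rates shows that
  the factor $\log^2T$ is necessary (Theorem~\ref{thm:one-lower}).
\item Every $R$-round protocol can be simulated in real time by
  $(n\log T)^{O(R)}$ devices (Theorem~\ref{thm:multi}).
\item The exponent must grow linearly with $R$. There is a task that takes
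  $T^{1/R}\polylog T$ devices offline with $R$ rounds, but $\Omega(T)$ devices
  in real time with any amount of interaction
  (Theorem~\ref{thm:multi-lower}). For $R=\log_2T$, rerunning the protocol at
  every step is thus optimal up to polylogarithmic factors.
\end{itemize}

Our simulations have each device invent its own future. The answer due at step
$t$ concerns only the past, so the offline protocol gives a correct answer
however the streams are completed. Real events force the device to keep
revising its invented future. We show that the revisions can be chosen so that
the probability of a typical offline report has small total squared movement at
every time scale (Lemma~\ref{lem:completion}). The analyst can then follow
these probabilities with a tree of noisy increments and sample the offline
reports itself. To send the increments under pure DP, we construct a real-time
randomizer for the Euclidean ball (Lemma~\ref{lem:ball}).

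Our results concern the number of devices. The simulations need not be
computationally efficient, and their overhead is exponential in $\eps$ when
$\eps$ is large. Privacy holds against interactive adversaries, whereas
accuracy is measured on streams drawn in advance from a population, which is
the setting in which the offline benchmark is defined.

\subsection{Related Work}

\paragraph{Local Privacy for Streams.}
Continual observation and the tree mechanism are due to \cite{DNPR10,CSS11}.
Local protocols for data that changes rarely appear in
\cite{EPK14,JRUW18,EFM19}. For bits that change at most $k$ times, the error of
\cite{EFM19} is linear in $k$. This was reduced to $\sqrt k$ offline by Zhou et
al.~\cite{ZWC22} and in real time by Ohrimenko, Wirth and Wu~\cite{OWW22}. The
latter work is the closest to ours. Its randomizer handles sparse sign vectors
by drawing the noise in advance, and Lemma~\ref{lem:ball} plays the same role
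for real vectors.

\paragraph{Offline and Online Privacy.}
In the central model, separations between offline and online query answering
appear in \cite{BSU17,CLNSS24}. Jain et al.~\cite{JRSS23} compare $T$ releases
with a single one. That is a different comparison from ours, since our offline
protocols also answer all $T$ questions. For linear queries, factorization
norms characterize one-round local protocols~\cite{ENU20}, Gaussian
factorization mechanisms can run in real time~\cite{DMR22}, and online
factorization is studied in \cite{NTU26}. Separations between amounts of
interaction in the local model, some based on pointer chasing, appear in
\cite{KLNRS11,JMNR19,JMR20}.

\paragraph{Techniques.}
Simulating a randomizer by rejection sampling goes back to
\cite{KLNRS11,BS15}. Lemma~\ref{lem:completion} is a form of nested convex body
chasing~\cite{BBE18} with squared costs, and rests on the Pythagorean
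inequality for projections. The proof of Theorem~\ref{thm:one-lower} ends with
the known bound on the margin of threshold functions~\cite{FSSS03}. The proof
of Lemma~\ref{lem:needle} follows posterior probabilities message by message,
as in the information complexity of the AND function~\cite{BGPW13}.

\paragraph{Organization.}
Section~\ref{sec:tasks} describes event-level reports and the tasks we
consider. Section~\ref{sec:dp} defines offline and real-time protocols.
Section~\ref{sec:one} treats offline protocols with one round, and
Section~\ref{sec:multi} treats those with several. Appendix~\ref{app:linear}
shows that unbiased linear estimators lose only a constant factor.

\section{Event-Level Reports and Measurement Tasks}
\label{sec:tasks}

\subsection{Event-Level Reports}

We call the privacy unit a \emph{device}; in ARA it is a registered ad
impression. Time consists of $T\ge2$ steps, and at each step a device sees one
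event from a finite alphabet $\Sigma$. Its \emph{stream} $x$ lies in a known
set $\cX\subseteq\Sigma^T$ of \emph{legal} streams, and $x_{\le t}$ denotes the
first $t$ events. In ARA, an event lists the conversion reports that fall due
in one window, and $\cX$ encodes the cap on their total number.

Let $\cO$ be the set of report sequences that a device could send. IRR sends
the true sequence with probability $(e^\eps-1)/(e^\eps+|\cO|-1)$, and otherwise
sends a uniform element of $\cO$~\cite{GHH25}. For fixed $\eps$, its signal is
of order $1/|\cO|$, which can be exponentially small in $T$. We allow devices
to send arbitrary reports instead.

\subsection{Measurement Tasks}

A \emph{population} is a distribution $P$ on $\cX$, and $P_{\le t}$ is the
distribution of $x_{\le t}$ for $x\sim P$. The devices hold independent samples
from an unknown population.

\begin{definition}[Task]
A \emph{task} specifies a set $\Ans_t(P_{\le t})$ of acceptable answers for
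each step $t$ and each $P_{\le t}$. A protocol with outputs $a_1,\dots,a_T$
\emph{solves} the task with failure probability $\beta$ if
$\Pr[a_t\in\Ans_t(P_{\le t})]\ge1-\beta$ for all $P$ and $t$.
\end{definition}

Tasks include estimating counts or quantiles, finding frequent prefixes,
testing hypotheses and fitting models to the data so far. When we do not
specify $\beta$, it is $1/3$.

As a running example, suppose that each ad is \emph{resolved} at most once, as
converted ($+$) or as expired ($-$). The legal streams are $x^{s,+}$ and
$x^{s,-}$, where $s\in[T]$ is the step of resolution, and the unresolved stream
$x^\varnothing$. In the task $\mathsf{Majority}_\alpha$, for $\alpha\in(0,1]$,
the analyst must output the sign $b$ at step $t$ if at least a $(1+\alpha)/2$
fraction of the population has been resolved to $b$ by then. Otherwise any
answer is acceptable.

\begin{remark}
Promises about individual streams can be placed in $\cX$. Promises about the
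past of the population can be expressed by accepting every answer when they
fail. The definition excludes promises about the \emph{future} of the
population. No general conversion could allow these, since the last event might
announce the answer to a hard question about the first.
\end{remark}

\section{Differential Privacy}
\label{sec:dp}

Throughout, reports take values in finite sets, and a protocol exchanges a
bounded number of them.

\begin{definition}[Local DP~\cite{KLNRS11}]
A randomizer $Q$ is \emph{$\eps$-DP} if $Q(z\mid x)\le e^\eps Q(z\mid x')$ for
all reports $z$ and all $x,x'\in\cX$.
\end{definition}

\begin{definition}[Offline Protocol]
An \emph{$R$-round $\eps$-DP offline protocol} splits $n$ devices in advance
into $R$ batches, which report in turn. Device $i$ sends one report
$z_i\sim Q_{i,h}(\cdot\mid x)$ about its entire stream $x$. Here $Q_{i,h}$ is
$\eps$-DP, and the \emph{history} $h$ consists of the public coins and the
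reports of earlier batches. The outputs are functions of the final history,
which we call the \emph{transcript}.
\end{definition}

\subsection{Real-Time Protocols}

\begin{definition}[Real-Time Protocol]
At step $t$ of a \emph{real-time protocol}, the analyst requests reports from
devices of its choice, one at a time, and then produces an output. Each report
is a randomized function of the sender's prefix $x_{\le t}$ and of the
transcript so far, which includes the public coins.

For a transcript $\pi$, let $q_d(\pi\mid x)$ be the product of the conditional
probabilities of the reports of device $d$ in $\pi$, when its stream is $x$.
The protocol is \emph{$\eps$-DP} if
$q_d(\pi\mid x)\le e^\eps q_d(\pi\mid x')$ for all $d,\pi,x,x'$. It is
\emph{non-interactive} if the reports follow a fixed schedule and no device
uses the reports of another.
\end{definition}

Hidden device state, such as the initial coin of IRR, is covered by
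conditioning on the device's earlier reports. For pure DP, the definition also
gives privacy against the interactive adversaries of \cite{GHH25}; the argument
is standard (see, e.g., \cite{DMR22}).

\begin{fact}
Let an adversary choose the events of all devices based on the transcript so
far, keeping each stream legal. If two such experiments differ only in the
events handed to one device, then an $\eps$-DP real-time protocol gives each
transcript the same probability in both, up to a factor of $e^\eps$.
\end{fact}

Indeed, once the adversary's coins are fixed, a transcript determines all
streams in both experiments. Its two probabilities then differ in only one
factor $q_d$.

Our conversions do not depend on the task. They have the following property.

\begin{definition}[Simulation]
A real-time protocol \emph{$\gamma$-simulates} an offline protocol if, for all
$P$ and $t$, there is a population $\widetilde P$ with
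$\widetilde P_{\le t}=P_{\le t}$ such that the output at step $t$ is within
total variation distance $\gamma$ of the offline transcript on $\widetilde P$.
\end{definition}

The populations $P$ and $\widetilde P$ have the same acceptable answers at step
$t$. Hence any task that the offline protocol solves with failure probability
$\beta$ is solved in real time with failure probability $\beta+\gamma$. A union
bound gives a guarantee for all steps at once.

\section{Analysis of One-Round Protocols}
\label{sec:one}

\subsection{Real-Time Guarantees from Offline Guarantees}

Our main result is that one-round protocols lose very little in real time.

\begin{theorem}
\label{thm:one}
Let $\eps>0$ and $\gamma\in(0,1/2]$. Every one-round $\eps$-DP offline protocol
with $n$ devices is $\gamma$-simulated by a non-interactive $\eps$-DP real-time
protocol with
\[
O\big(e^{6\eps}\cdot n\log^3(2n/\gamma)\cdot\log^2T\big)
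\]
devices.
\end{theorem}

The bound does not depend on $\Sigma$, on $\cX$ or on the length of the offline
reports. We postpone the proof to Section~\ref{sec:proof}, and first show that
the dependence on $T$ is optimal.

\subsection{Optimality of the Overhead}

\begin{theorem}
\label{thm:one-lower}
Let $\alpha,\eps\in(0,1]$. A one-round $\eps$-DP offline protocol solves
$\mathsf{Majority}_\alpha$ with $O(1/(\alpha\eps)^2)$ devices. Every
non-interactive $\eps$-DP real-time protocol that solves it uses
$\Omega(\log^2T/(\alpha\eps)^2)$ devices.
\end{theorem}

We use Hilbert's inequality. The version for vectors follows from the scalar
one by expanding in an orthonormal basis and applying Cauchy--Schwarz.

\begin{fact}[\cite{HLP52}]
\label{fact:hilbert}
For all vectors $u_1,\dots,u_T,v_1,\dots,v_T$ in a real Hilbert space,
\[
\sum_{s\ne t}\frac{\langle u_t,v_s\rangle}{t-s}
\le\pi\Big(\sum_t\|u_t\|^2\Big)^{1/2}\Big(\sum_s\|v_s\|^2\Big)^{1/2}.
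\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:one-lower}]
Offline, each device applies binary randomized response to its final sign,
using $-$ if it is unresolved. The analyst outputs the majority of the reports
at every step. If the answer $b$ is required at some step, then the final signs
have bias at least $\alpha$ towards $b$. Thus $O(1/(\alpha\eps)^2)$ devices
suffice.

Now consider a non-interactive real-time protocol with $N$ devices and public
coins $\omega$. Let $q_{d,\omega}(\cdot\mid x)$ be the law of all reports of
device $d$, and let $\nu_{d,\omega}=q_{d,\omega}(\cdot\mid x^\varnothing)$. We
work with functions $v(d,\omega,z)$ under the norm
$\|v\|^2=\sum_d\E_\omega\E_{z\sim\nu_{d,\omega}}v(d,\omega,z)^2$. Define
\[
v_s(d,\omega,z)=
\frac{q_{d,\omega}(z\mid x^{s,+})-q_{d,\omega}(z\mid x^{s,-})}
     {\nu_{d,\omega}(z)}.
\]
Privacy gives $|v_s|\le e^\eps-1\le2\eps$, so $\|v_s\|\le2\eps\sqrt N$.

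Let $\mathsf E_t$ denote conditional expectation given $d$, $\omega$ and the
reports through step $t$. It is an orthogonal projection, and $\mathsf E_tv_s$
is given by the formula for $v_s$ with all laws restricted to the first $t$
steps. For $s>t$, the streams $x^{s,+}$ and $x^{s,-}$ agree through step $t$,
so $\mathsf E_tv_s=0$.

Fix $t$ and a distribution $\mu$ on $[t]$. Let $P^+$ and $P^-$ be the
populations that resolve at a step $s\sim\mu$ to an independent sign of mean
$\alpha$ and $-\alpha$, respectively. They require different answers at step
$t$, so the analyst's views at that step are at total variation distance at
least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.
Given $\omega$, this divergence is a sum over devices. Each term is at most the
corresponding $\chi^2$-divergence, and the reports under $P^-$ have density at
least $e^{-\eps}$ with respect to $\nu_{d,\omega}$. Therefore
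\[
\frac29\le e^\eps\alpha^2\Big\|\sum_{s\le t}\mu(s)\,\mathsf E_tv_s\Big\|^2 .
\]

It follows that every point in the convex hull of
$\{\mathsf E_tv_s:s\le t\}$ has norm at least $1/(4\alpha)$. Let $u_t$ be the
unit vector in the direction of the point of least norm. Since
$u_t=\mathsf E_tu_t$, we have $\langle u_t,v_s\rangle\ge1/(4\alpha)$ for
$s\le t$, and $\langle u_t,v_s\rangle=0$ for $s>t$. Writing $H_T$ for the
$T$th harmonic number, Fact~\ref{fact:hilbert} gives
\[
\frac{T(H_T-1)}{4\alpha}=\frac1{4\alpha}\sum_{s<t}\frac1{t-s}
\le\pi T\cdot2\eps\sqrt N .
\]
Hence $N\ge(H_T-1)^2/(8\pi\alpha\eps)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{sec:proof}

Let $L=\lfloor\log_2T\rfloor+1$, and fix any reference stream $x^\circ\in\cX$.
A \emph{dyadic interval} is an interval $(t-2^\ell,t]$ such that $t\in[T]$ and
$2^\ell$ divides $t$; note that $0\le\ell<L$. The binary expansion of $t$
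partitions $(0,t]$ into a set $\dec(t)$ of at most $L$ dyadic intervals.

\subsubsection{Stable Completions}

A \emph{completion rule} assigns to each prefix $w$ of a legal stream a
distribution $\kappa_w$ on the legal streams that begin with $w$. Given such a
rule and functions $f_\rho:\cX\to[0,1]$, define the \emph{path} and the
\emph{energy} of a stream $x$ by
\[
y_t(x,\rho)=\E_{x'\sim\kappa_{x_{\le t}}}f_\rho(x'),
\qquad
\cE(x,\rho)=\sum_{\text{dyadic }(s,t]}\big(y_t(x,\rho)-y_s(x,\rho)\big)^2 .
\]
Padding with default events can give energy $\Omega(T)$, for example when
$f_\rho$ is a random Boolean function. The next lemma reduces this to
$O(\log T)$, with an exponential tail.

\begin{lemma}
\label{lem:completion}
For every distribution $\cD$ over indices $\rho$, there is a completion rule
such that
\[
\E_{\rho\sim\cD}\exp\big(\cE(x,\rho)/(4L)\big)\le2
\qquad\text{for all }x\in\cX .
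\]
\end{lemma}

The rule depends on $\cD$, but not on any sample from it. This matters because
an offline protocol need not be accurate on a population that depends on its
coins.

\begin{algorithm}[t]
\caption{\textsf{StableCompletion}}
\label{alg:completion}
\begin{algorithmic}
\STATE \textbf{Params:} Functions $f_\rho:\cX\to[0,1]$ and a distribution
  $\cD$ over $\rho$.
\STATE \textbf{State:} Functions $y_t$ and $W_t$ of $\rho$, with
  $y_0(\rho)=f_\rho(x^\circ)$ and $W_0(\rho)=1$.
\FOR{$t=1,\dots,T$}
\STATE $J_t\gets\{\ell\ge0:2^\ell\text{ divides }t\}$
\STATE Choose $\kappa_{x_{\le t}}$, and hence $y_t$, to minimize
  $\E_{\rho\sim\cD}[W_{t-1}D_t]$, where
  $D_t=\sum_{\ell\in J_t}(y_t-y_{t-2^\ell})^2$.
\STATE $W_t\gets W_{t-1}\cdot\big(1+D_t/(2L)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
Complete the empty prefix to $x^\circ$, and run
Algorithm~\ref{alg:completion} with a fixed rule for ties. Each step minimizes
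a continuous function over a simplex and uses only $x_{\le t}$. The algorithm
therefore defines a completion rule.

Fix $x$, and write $f$ for the function $\rho\mapsto f_\rho(x)$. The point mass
at $x$ is a feasible choice at every step. Moving $\kappa_{x_{\le t}}$ towards
it cannot decrease the objective, so
\begin{equation}
\label{eq:first-order}
\E_\rho\Big[W_{t-1}\,(f-y_t)\sum_{\ell\in J_t}(y_t-y_{t-2^\ell})\Big]\ge0 .
\end{equation}
Let $s_\ell(t)$ be the largest multiple of $2^\ell$ that is at most $t$, and
set
\[
G_t=L+\sum_{\ell=0}^{L-1}\big(f-y_{s_\ell(t)}\big)^2\in[L,2L].
\]
Between steps $t-1$ and $t$, the value $s_\ell$ changes only for $\ell\in J_t$,
where it moves from $t-2^\ell$ to $t$. Expanding the squares gives
\[
G_{t-1}-G_t=D_t+2(f-y_t)\sum_{\ell\in J_t}(y_t-y_{t-2^\ell}).
\]
By \eqref{eq:first-order} and the bound $G_t\le2L$,
\[
\E_\rho[W_{t-1}G_{t-1}]\ge\E_\rho[W_{t-1}(G_t+D_t)]\ge\E_\rho[W_tG_t].
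\]
Hence $L\cdot\E_\rho W_T\le\E_\rho[W_0G_0]\le2L$. Finally,
$\cE(x,\rho)=\sum_tD_t$ and $D_t\le L$. Since $1+u\ge e^{u/2}$ for
$u\in[0,1/2]$, we have $W_T\ge\exp(\cE(x,\rho)/(4L))$.
\end{proof}

\subsubsection{A Real-Time Randomizer for the Euclidean Ball}

A device must next send a sequence of increments of bounded Euclidean norm.
Randomizing them independently would lead to a pure DP guarantee that depends
on their $\ell_1$ norm. We instead build the likelihood ratio of the reports as
a martingale and freeze it when it leaves a small interval. Each step is
rescaled to cancel the bias that freezing would cause.

\begin{lemma}
\label{lem:ball}
Let $\eps\in(0,1]$. Algorithm~\ref{alg:ball} receives $u_1,\dots,u_m$ with
$\sum_iu_i^2\le1$, and emits $\xi_i\in\{\pm1\}$ before it receives $u_{i+1}$.
For every such input,
\begin{enumerate}
\item[(i)] each output string has probability between $(1-\eps/4)2^{-m}$ and
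  $(1+\eps/4)2^{-m}$, so the algorithm is $\eps$-DP;
\item[(ii)] $\E\xi_i=\eps u_i/16$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{\textsf{RealTimeBallRandomizer}}
\label{alg:ball}
\begin{algorithmic}
\STATE \textbf{Params:} Privacy parameter $\eps\in(0,1]$, and $c=\eps/16$.
\STATE \textbf{State:} Functions $M_i:\{\pm1\}^i\to\mathbb R$, with $M_0=1$.
\FOR{$i=1,\dots,m$, on input $u_i$}
\STATE $A_i(b)\gets\one\big[\,|M_{i-1}(b)-1|\le2c\,\big]$ for
  $b\in\{\pm1\}^{i-1}$
\STATE $\alpha_i\gets$ the average of $A_i$ over $\{\pm1\}^{i-1}$
\STATE $M_i(b,b_i)\gets M_{i-1}(b)+c\,u_i\,A_i(b)\,b_i/\alpha_i$
\STATE Emit $\xi_i=b_i$ with probability
  $M_i(\xi_{<i},b_i)\,/\,\big(2M_{i-1}(\xi_{<i})\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
Under uniform bits, $M_i$ is a martingale. We show by induction that
$\alpha_i\ge1/2$. By orthogonality of the increments,
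\[
\E_b\big(M_{i-1}(b)-1\big)^2=\sum_{j<i}\frac{c^2u_j^2}{\alpha_j}\le2c^2,
\]
and Chebyshev's inequality gives $1-\alpha_i\le2c^2/(2c)^2=1/2$.

Each increment thus has size at most $2c$, and it is nonzero only if
$|M_{i-1}-1|\le2c$. Hence $|M_i-1|\le4c=\eps/4$ everywhere. The emission
probabilities are therefore positive and sum to one. They telescope to
$\Pr[\xi_{\le i}=b]=2^{-i}M_i(b)$. This proves (i), since
$(1+\eps/4)/(1-\eps/4)\le e^\eps$. For (ii),
$\E\xi_i=\E_b[M_i(b)\,b_i]=c\,u_i\E_b[A_i]/\alpha_i=c\,u_i$.
\end{proof}

\subsubsection{Monitors}
\label{sec:monitors}

We now combine the two lemmas. For later use, we allow the offline protocol to
have any number of rounds. A \emph{probe} is a triple $\rho=(i,h,z)$ of an
offline device, a history and a possible report. To draw a probe from $\cD$,
run the protocol with every device holding $x^\circ$, pick $i\in[n]$ uniformly,
and take the history and the report of device $i$. Let $\eps_0=\min\{\eps,1\}$
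and $\pmin=e^{-2\eps}/2$, and define
\[
p_\rho(x)=\frac{Q_{i,h}(z\mid x)}{2e^\eps\,Q_{i,h}(z\mid x^\circ)}
\in[\pmin,1/2],
\qquad
f_\rho(x)=\frac{p_\rho(x)-\pmin}{\eps_0}\in[0,1].
\]

Fix the completion rule that Lemma~\ref{lem:completion} gives for these
functions. For a population $P$, let $\widetilde P^{\,t}$ be the law of
$x'\sim\kappa_{x_{\le t}}$ with $x\sim P$. It agrees with $P$ through step $t$.
The quantity that we want to follow is
\[
p_t(\rho)=\E_{x'\sim\widetilde P^{\,t}}p_\rho(x')
=\pmin+\eps_0\E_{x\sim P}y_t(x,\rho).
\]
It serves as an acceptance probability. If we draw a \emph{candidate} report
from $Q_{i,h}(\cdot\mid x^\circ)$ and accept it with probability $p_t$, then
\begin{equation}
\label{eq:rejection}
\Pr[\text{the candidate is }z\text{ and is accepted}]
=\frac1{2e^\eps}\E_{x'\sim\widetilde P^{\,t}}Q_{i,h}(z\mid x').
\end{equation}
So a candidate is accepted with probability $1/(2e^\eps)$, and an accepted
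candidate is distributed as the report of a device drawn from
$\widetilde P^{\,t}$.

For a parameter $\eta\in(0,1)$, let $V=4L\ln(2/\eta)$ and
$\ovf(\rho)=\Pr_{x\sim P}[\cE(x,\rho)>V]$. Lemma~\ref{lem:completion} and
Markov's inequality give
\begin{equation}
\label{eq:overflow}
\E_{\rho\sim\cD}\ovf(\rho)\le\eta .
\end{equation}

A \emph{monitor} for $\rho$ is a group of $g$ fresh devices, each running
Algorithm~\ref{alg:ball} with parameter $\eps_0$. When a dyadic interval
$I=(s,t]$ ends, device $d$ feeds $(y_t(x,\rho)-y_s(x,\rho))/\sqrt V$ to the
algorithm and reports the resulting bit $\xi_{d,I}$. If an input would take the
sum of squares above $1$, the device replaces it and all later inputs by $0$.
The analyst's estimate at step $t$ is
\[
\widehat p_t(\rho)=p_\rho(x^\circ)
+\frac{16\sqrt V}{g}\sum_{d=1}^g\sum_{I\in\dec(t)}\xi_{d,I}.
\]
By Lemma~\ref{lem:ball}(i), every device is $\eps_0$-DP. A monitor can also be
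launched at a later step, in which case its devices begin by reporting on the
intervals that have already ended.

\begin{lemma}
\label{lem:monitor}
For every probe $\rho$ and step $t$, the mean
$\overline p_t=\E\widehat p_t(\rho)$ lies in $[\pmin,1/2]$ and satisfies
$|\overline p_t-p_t(\rho)|\le\ovf(\rho)$. Moreover, for all $u>0$,
\[
\Pr\big[\,|\widehat p_t(\rho)-\overline p_t|>u\,\big]
\le2\exp\Big(-\frac{g\,u^2}{2048\,LV}\Big).
\]
\end{lemma}

\begin{proof}
Fix the stream $x$ of a device. The intervals of $\dec(t)$ whose inputs were
not replaced form an initial segment, so their increments sum to $y_s-y_0$ for
some $s=s(x)\le t$. If $\cE(x,\rho)\le V$, then $s=t$. By
Lemma~\ref{lem:ball}(ii),
$\overline p_t=\E_{x\sim P}[\pmin+\eps_0\,y_{s(x)}(x,\rho)]$. The quantity in
brackets is an average of values of $p_\rho$, which proves the claims about the
mean.

Let $S=\sum_{I\in\dec(t)}\xi_{d,I}$ for one device, and let $S'$ be an
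independent copy. By Lemma~\ref{lem:ball}(i), their at most $2L$ bits have
joint density at most $(5/4)^2\le2$ with respect to uniform bits. By Jensen's
inequality and symmetry,
\[
\E e^{\lambda(S-\E S)}\le1+\E\big[\cosh(\lambda(S-S'))-1\big]
\le1+2\big(e^{\lambda^2L}-1\big)\le e^{2\lambda^2L}.
\]
The devices are independent, so $\widehat p_t(\rho)-\overline p_t$ is
sub-Gaussian with variance proxy $256V\cdot4L/g$. This gives the tail bound.
\end{proof}

\subsubsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Set
\[
k=\lceil2e^\eps\ln(2n/\gamma)\rceil,\qquad
\eta=\frac{\gamma}{4nk},\qquad
g=\Big\lceil\frac{2048\,LV\ln(1/\eta)}{\pmin^2}\Big\rceil .
\]
Before the first step, the analyst draws the public coins $h$ of the offline
protocol. For each $i\in[n]$, it draws $k$ independent candidates
$z\sim Q_{i,h}(\cdot\mid x^\circ)$ and launches a monitor for each probe
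$(i,h,z)$. At step $t$, it accepts each candidate independently with
probability $\widehat p_t$, clipped to $[0,1]$. It outputs $h$ and the first
accepted candidate for each $i$, using the first candidate if none is accepted.

This protocol is non-interactive and $\eps$-DP. Since
$\ln(1/\eta)=O(\eps+\ln(2n/\gamma))$, the number $nkg$ of devices is as
claimed.

Fix $P$ and $t$. In an \emph{ideal} run, the candidates are accepted with
probability $p_t$ instead. By \eqref{eq:rejection}, the ideal output is within
distance $n\exp(-k/(2e^\eps))\le\gamma/2$ of the offline transcript on
$\widetilde P^{\,t}$.

It remains to compare the two runs. Given $h$ and the candidates, the actual
decisions are independent, because the monitors use disjoint groups of
independent devices. Let $p'_t(\rho)$ be the actual acceptance probability,
that is, the mean of the clipped estimate. Since $\overline p_t$ is at distance
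at least $\pmin$ from both $0$ and $1$, Lemma~\ref{lem:monitor} gives
\[
|p'_t(\rho)-\overline p_t|
\le\E\big(|\widehat p_t(\rho)-\overline p_t|-\pmin\big)_+
\le\int_{\pmin}^\infty2\,e^{-u^2\ln(1/\eta)/\pmin^2}\,du
\le\frac{\pmin\,\eta}{\ln(1/\eta)}\le\eta .
\]
Thus $|p'_t(\rho)-p_t(\rho)|\le\eta+\ovf(\rho)$. A uniformly chosen one of the
$nk$ probes has law $\cD$. By \eqref{eq:overflow}, the two runs can be coupled
so that all their decisions agree, except with probability
$nk\cdot2\eta=\gamma/2$.
\end{proof}

\section{Analysis of Multi-Round Protocols}
\label{sec:multi}

With several rounds, a change in the simulated reports of one round changes the
randomizers of the next, and these need new monitors. The cost therefore
multiplies across rounds.

\begin{theorem}
\label{thm:multi}
Let $\eps>0$ and $\gamma\in(0,1/2]$. Every $R$-round $\eps$-DP offline protocol
with $n$ devices is $\gamma$-simulated by an $\eps$-DP real-time protocol with
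$(e^\eps n\log_2(T)/\gamma)^{O(R)}$ devices.
\end{theorem}

No real-time protocol can avoid this multiplication.

\begin{theorem}
\label{thm:multi-lower}
Let $R\ge1$ and $K\ge2$ be integers, let $T=K^R$, and let $\eps\in(0,1]$. There
is a task that an $R$-round $\eps$-DP offline protocol solves with
$O(T^{1/R}R^3\log^2T/\eps^2)$ devices, but for which every $\eps$-DP real-time
protocol needs at least $(T-1)/(2\eps)$ devices.
\end{theorem}

For $\eps=1$, two rounds already give a nearly quadratic gap. Taking $K=2$
gives a task that needs $O(\log^5T)$ devices offline and $\Omega(T)$ in real
time.

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
We use the notation of Section~\ref{sec:monitors}, with
\[
k=\lceil2e^\eps\ln(4n/\gamma)\rceil,\quad
\tau=\frac{\gamma}{64nk},\quad
\eta=\frac{\gamma\tau}{4nk^n},\quad
g=\Big\lceil\frac{2048\,LV}{\tau^2}\ln\frac{8Tnk^n}{\gamma}\Big\rceil .
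\]
Note that $k$, $1/\tau$, $V$ and $g$ are polynomial in $e^\eps nL/\gamma$.

\emph{The protocol.}
The analyst draws the offline public coins. For each history $h$ and each
device $i$ in the batch that follows $h$, it draws $k$ candidates from
$Q_{i,h}(\cdot\mid x^\circ)$ and gives each a uniform threshold $U\in[0,1]$.
These draws are independent and are made once.

At each step, the analyst builds a transcript round by round. On its first
visit to a history, it launches a monitor for each candidate there. A monitor
keeps a \emph{stored value}, which is set to $\widehat p_t$ at launch and is
reset to $\widehat p_t$ whenever the two differ by more than $6\tau$. For each
device of the batch, the analyst selects the first candidate whose threshold is
at most its stored value, or the first candidate if there is none. These
selections give the next history. Each real device belongs to at most one
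monitor, so the protocol is $\eps$-DP.

\emph{A good event.}
Each vector in $[k]^n$ selects a candidate for every device in turn, and thus
determines a transcript and $n$ probes. For a fixed vector, this transcript has
the law of a run in which all devices hold $x^\circ$. Every probe that the
analyst could monitor arises in this way. By \eqref{eq:overflow}, the sum of
$\ovf(\rho)$ over these at most $nk^n$ probes has expectation at most
$\gamma\tau/4$. So, except with probability $\gamma/4$, all of them have
$\ovf(\rho)\le\tau$.

The devices are independent and identically distributed, so we may imagine that
each possible monitor has its own group from the start. By
Lemma~\ref{lem:monitor} and a union bound, all estimates are within $\tau$ of
their means, except with probability $\gamma/4$. Hence, with probability at
least $1-\gamma/2$,
\begin{equation}
\label{eq:good}
\ovf(\rho)\le\tau\quad\text{and}\quad
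|\widehat p_t(\rho)-p_t(\rho)|\le2\tau
\qquad\text{for all possible monitors and all }t.
\end{equation}

\emph{Number of devices.}
Assume \eqref{eq:good}, and suppose that a stored value is set at step $s$ and
next reset at step $t$. Then $|p_t(\rho)-p_s(\rho)|>2\tau$. Streams of energy
above $V$ contribute at most $\tau$ to this difference, so Jensen's inequality
gives
\[
\E_{x\sim P}\Big[\big(y_t(x,\rho)-y_s(x,\rho)\big)^2\,
\one[\cE(x,\rho)\le V]\Big]\ge\tau^2 .
\]
Every interval $(s,t]$ is a disjoint union of at most $2L$ dyadic intervals. By
Cauchy--Schwarz, the sum of $(y_t-y_s)^2$ over disjoint intervals is at most
$2L\,\cE(x,\rho)$. Each monitor is therefore reset at most $2LV/\tau^2$ times.

The successor of a history is determined by at most $nk$ stored values. Hence
each history has at most $F=1+2nkLV/\tau^2$ distinct successors over the whole
run, and the analyst uses at most $nkg\,(1+F+\dots+F^{R-1})$ devices. This is
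the claimed bound. To enforce it when \eqref{eq:good} fails, the analyst gives
up rather than exceed it.

\emph{Accuracy.}
Fix $t$, and consider the ideal run that uses the same candidates and
thresholds, with $p_t$ in place of the stored values. The draws at a history
are independent of how that history was reached. By \eqref{eq:rejection}, the
ideal output is within distance $n\exp(-k/(2e^\eps))\le\gamma/4$ of the offline
transcript on $\widetilde P^{\,t}$.

Under \eqref{eq:good}, stored values are within $8\tau$ of $p_t$. The two runs
then agree unless one of the $nk$ thresholds along the ideal run is within
$8\tau$ of its $p_t$. This has probability at most $16\tau nk=\gamma/4$. The
three errors sum to $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi-lower}}

The task is to keep a valid path in a tree while its branches are being
removed. Some paths stay valid forever, and an offline protocol can follow one
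level by level. In real time, finding a path that lasts for even one more step
will require solving a set intersection problem. In this section we number the
steps $0,\dots,T-1$, and $t_1,\dots,t_R$ are the base-$K$ digits of $t$, most
significant first.

\subsubsection{The Task and the Offline Protocol}

Let $B=CT^6$ for a large enough absolute constant $C$. Consider the tree of
depth $R$ in which the children of each internal node are indexed by the
vectors $c\in([B]\cup\{\bot\})^{K-1}$. We call the $K-1$ coordinates the
\emph{slots} of the node.

A legal stream reveals a \emph{type} $j\in[R]$ at the first step. For each node
$v$ of depth $j-1$ and each slot $i$, it also reveals a nonempty set
$S_{v,i}(t)\subseteq[B]$ at each step $t$. These sets can only shrink over
time.

A population is \emph{coherent} at step $t$ if its prefixes through that step
are uniform over $R$ prefixes, one of each type. It then defines one set
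$S_{v,i}(t)$ for every slot of the tree. A child $c$ of $v$ is \emph{valid} at
step $t$ if each slot $i$ satisfies
\[
c_i\in S_{v,i}(t),\qquad\text{or}\qquad
c_i=\bot\ \text{ and }\ |S_{v,i}(t)|\ge2 .
\]
A leaf is valid if every edge on its path leads to a valid child. The task is
to output a valid leaf at each step at which the population is coherent.

\begin{lemma}
\label{lem:offline}
An $R$-round $\eps$-DP offline protocol solves this task with
$O(KR^3\log^2T/\eps^2)$ devices.
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, there is a map
$\mathsf{enc}:[B]\to\{\pm1\}^b$ with $b=O(\log T)$ under which distinct
codewords have inner product at most $b/2$. We may assume that each type has
mass $1/R$, as otherwise all answers are acceptable.

Round $j$ starts at a node $v$ of depth $j-1$. For each slot $i$, a device of
type $j$ \emph{votes} for the least element of its final set $S_{v,i}(T-1)$.
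Let $\mu_i$ be the mean codeword of these votes in the population. The protocol
computes $\widehat\mu_i$ with $\|\widehat\mu_i-\mu_i\|_\infty\le1/5$. Each
coordinate of $\mu_i/R$ is the mean of a $\{-1,0,1\}$-valued function of a
stream, so randomized response estimates it well enough from
$O(R^2\log T/\eps^2)$ fresh devices. With this many devices, all of the at most
$RKb$ estimates are accurate with probability at least $2/3$.

The protocol sets $c_i$ to any element $m$ with
$\langle\mathsf{enc}(m),\widehat\mu_i\rangle\ge3b/4$, or to $\bot$ if there is
none, and moves to the child $c$. An element with no votes scores at most
$0.7b$, and an element with all the votes scores at least $0.8b$. If the
population is coherent at step $t$, then all votes lie in $S_{v,i}(t)$. So
either $c_i\in S_{v,i}(t)$, or $c_i=\bot$ and this set has at least two
elements.
\end{proof}

\subsubsection{Finding a Common Element}

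We measure mutual information in nats.

\begin{lemma}
\label{lem:needle}
Let $X,Y\in\{0,1\}^J$ consist of independent bits of mean $q$, where $J$ is
finite and $\theta=e^2q\le1$. Let $\Pi$ be a sequence of messages, each a
randomized function of the earlier messages and of only one of $X$ and $Y$,
where the earlier messages determine which. If $\iota\in J\cup\{\bot\}$ is
computed from $\Pi$ and independent coins, then
\[
\Pr[\iota\in J\text{ and }X_\iota=Y_\iota=1]
\le\theta\cdot I(X,Y;\Pi)+\theta^2 .
\]
\end{lemma}

\begin{proof}
Given any prefix of $\Pi$, the vectors $X$ and $Y$ remain independent, and the
next message changes the posterior of only one of them. For $a\in J$, stop
$\Pi$ when the posterior mean of $X_a$ or of $Y_a$ first reaches $\theta$. If
this happens, call $a$ \emph{noticed}, and let $Z_a\ge\theta$ be that posterior
mean. Otherwise let $Z_a=0$. When $a$ is noticed, the other posterior mean is
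still below $\theta$, so
\[
\Pr[a\text{ is noticed and }X_a=Y_a=1]\le\theta\,\E Z_a .
\]

For $u\ge e^2q$, the binary divergence satisfies
$\kl(u\,\|\,q)\ge u\ln(u/q)-u\ge u$. The information that the stopped sequence
carries about a bit is the expected divergence of its posterior from its prior.
As the stopped sequence is a function of $\Pi$, we get
$\E Z_a\le I(X_a;\Pi)+I(Y_a;\Pi)$. All the bits are independent, so
$\sum_a\E Z_a\le I(X,Y;\Pi)$. Finally, if $\iota$ is not noticed, its posterior
probability of success is below $\theta^2$.
\end{proof}

\subsubsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:multi-lower}]
Lemma~\ref{lem:offline} gives the upper bound. Consider a real-time protocol
that solves the task with $N$ devices. We may assume that $N\eps\le T$.

\emph{A random population.}
Let $\theta=1/(24RT)$ and $q=\theta/e^2$. In each slot, label each element of
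$[B]$ \emph{live} with probability $q$ and \emph{late} with probability $q$,
all independently. Let $\Lambda$ be the collection of all labels. Call
$\Lambda$ \emph{good} if every slot has an element that is both live and late.
There are at most $RK(B+1)^{RK}$ slots, and $RK\le T$. Hence $\Lambda$ fails to
be good with probability at most $T(B+1)^Te^{-q^2B}$, which is at most $1/12$
when $C$ is large.

The \emph{digit} of a child $c$ is the largest $m\in\{0,\dots,K-1\}$ such that
$c_1,\dots,c_m$ are all late in their slots, where $\bot$ is never late. The
\emph{window} of a node of depth $j$ is the set of steps whose first $j$ digits
are the digits along its path. Thus the window of the root contains all steps,
and the window of a leaf contains one.

For a node $v$ of depth $j-1$, the set $S_{v,i}$ starts as the set of live
elements of the slot, or as $\{1\}$ if there are none. It \emph{collapses} at
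the first step of the window of $v$ whose $j$th digit is $i$. From then on it
contains only the least element that is both live and late; if there is no such
element, it does not change. This defines one legal stream of each type, and we
let $P_\Lambda$ be uniform over these $R$ streams. It is coherent at every
step.

Run the protocol on $P_\Lambda$. Let $\Pi_t$ consist of the analyst's coins,
the types of all devices and the reports through step $t$. The coins and types
are independent of $\Lambda$. By privacy, changing $\Lambda$ changes the
probability of a transcript by a factor of at most $e^{N\eps}$. Therefore
\begin{equation}
\label{eq:info}
I(\Lambda;\Pi_t)\le N\eps\le T,
\end{equation}
and the same bound holds after fixing any subset of the labels.

\emph{Valid leaves cannot be found early.}
Fix $t\le T-2$. We claim that any leaf computed from $\Pi_t$ and independent
coins is valid at step $t+1$ with probability at most $1/6$.

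Suppose that $\Lambda$ is good and that the leaf is valid at step $t+1$. Let
$\{s\}$ be its window. We first show that $s\ge t+1$. If $s$ and $t+1$ share
their first $j-1$ digits, then $t+1$ lies in the window of the ancestor of
depth $j-1$. The slots $1,\dots,(t+1)_j$ of that ancestor have collapsed to
late elements, and validity forces the path to use them. Hence
$s_j\ge(t+1)_j$. Applying this at the first digit where $s$ and $t+1$ differ,
if any, gives $s\ge t+1$.

Now let $j$ be the first digit where $s$ and $t$ differ, so that $s_j>t_j$. The
ancestor of depth $j-1$ has $t$ in its window, and the path uses a late element
in its slot $t_j+1$. By validity, this element is also live. The leaf thus
identifies a member of
\[
J_j=\big\{(v,\,t_j+1,\,m):
v\text{ has depth }j-1,\ t\text{ is in the window of }v,\ m\in[B]\big\}
\]
that is both live and late.

We bound the probability of this for each $j$ with $t_j\le K-2$. The set $J_j$
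is determined by the labels at nodes of depth less than $j-1$. Fix those labels
and all others outside $J_j$. Let $X$ and $Y$ be the live and late labels in
$J_j$, which remain independent bits of mean $q$. None of their slots has
collapsed by step $t$, so the prefix of type $j$ depends only on $X$. The
prefixes of larger types depend only on $Y$, through the windows. The prefixes
of smaller types are fixed.

Since the types are part of $\Pi_t$, Lemma~\ref{lem:needle} applies. With
\eqref{eq:info}, it bounds the probability by $\theta T+\theta^2\le1/(12R)$.
Summing over $j$ and adding the probability that $\Lambda$ is not good proves
the claim.

\emph{Every step carries information.}
Draw $\Pi'$ from the conditional law of $\Pi_{t+1}$ given $\Pi_t$, using fresh
coins. By the claim, the output at step $t+1$ determined by $\Pi'$ is valid
with probability at most $1/6$. The output determined by $\Pi_{t+1}$ is valid
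with probability at least $2/3$. So $(\Lambda,\Pi_{t+1})$ and $(\Lambda,\Pi')$
are at total variation distance at least $1/2$. Their KL divergence equals
$I(\Lambda;\Pi_{t+1}\mid\Pi_t)$, which is therefore at least $1/2$ by Pinsker's
inequality. The chain rule and \eqref{eq:info} now give $N\eps\ge(T-1)/2$.
\end{proof}

\section{Conclusion}

We showed that the ability to report in real time is not special to randomized
response. Every one-round local protocol can be simulated in real time, with an
overhead whose dependence on the horizon is $\Theta(\log^2T)$ in the worst
case. For an offline protocol with $R$ rounds, the cost can be raised to the
power $\Theta(R)$. It remains open to find the right dependence on $\eps$ when
$\eps$ is large, to remove the factors $\log(n/\gamma)$ from
Theorem~\ref{thm:one}, and to identify the randomizers whose stable completions
can be computed efficiently.

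\begin{thebibliography}{99}
\small

\bibitem{BBE18}
N.~Bansal, M.~B\"ohm, M.~Eli\'a\v{s}, G.~Koumoutsos, and S.~W. Umboh.
Nested convex bodies are chaseable. In \emph{SODA}, 2018.

\bibitem{BS15}
R.~Bassily and A.~Smith.
Local, private, efficient protocols for succinct histograms.
In \emph{STOC}, 2015.

\bibitem{BGPW13}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
From information to exact communication. In \emph{STOC}, 2013.

\bibitem{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman.
Make up your mind: The price of online queries in differential privacy.
In \emph{SODA}, 2017.

\bibitem{CSS11}
T.-H.~H. Chan, E.~Shi, and D.~Song.
Private and continual release of statistics.
\emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem{CLNSS24}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
Lower bounds for differential privacy under continual observation and online
threshold queries. In \emph{COLT}, 2024.

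\bibitem{DMR22}
S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta.
Improved differential privacy for SGD via optimal private linear operators on
adaptive streams. In \emph{NeurIPS}, 2022.

\bibitem{DJW13}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{ENU20}
A.~Edmonds, A.~Nikolov, and J.~Ullman.
The power of factorization mechanisms in local and central differential
privacy. In \emph{STOC}, 2020.

\bibitem{EFM19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and
A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via
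anonymity. In \emph{SODA}, 2019.

\bibitem{EPK14}
\'U.~Erlingsson, V.~Pihur, and A.~Korolova.
RAPPOR: Randomized aggregatable privacy-preserving ordinal response.
In \emph{CCS}, 2014.

\bibitem{FSSS03}
J.~Forster, N.~Schmitt, H.~U. Simon, and T.~Suttorp.
Estimating the optimal margins of embeddings in Euclidean half spaces.
\emph{Machine Learning}, 51(3), 2003.

\bibitem{GHH25}
B.~Ghazi, C.~Harrison, A.~Hosabettu, P.~Kamath, A.~Knop, R.~Kumar, E.~Leeman,
P.~Manurangsi, M.~Raykova, V.~Sahu, and P.~Schoppmann.
On the differential privacy and interactivity of Privacy Sandbox reports.
\emph{Proc. Priv. Enhancing Technol.}, 2025. arXiv:2412.16916.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{JRSS23}
P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith.
The price of differential privacy under continual observation.
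In \emph{ICML}, 2023.

\bibitem{JMNR19}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth.
The role of interactivity in local differential privacy.
In \emph{FOCS}, 2019.

\bibitem{JMR20}
M.~Joseph, J.~Mao, and A.~Roth.
Exponential separations in local differential privacy. In \emph{SODA}, 2020.

\bibitem{JRUW18}
M.~Joseph, A.~Roth, J.~Ullman, and B.~Waggoner.
Local differential privacy for evolving data. In \emph{NeurIPS}, 2018.

\bibitem{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.

\bibitem{NTU26}
A.~Nikolov, H.~Tang, and J.~Ullman.
Online matrix factorization, online private query release, and online
discrepancy minimization. arXiv:2605.08358, 2026.

\bibitem{OWW22}
O.~Ohrimenko, A.~Wirth, and H.~Wu.
Randomize the future: Asymptotically optimal locally private frequency
estimation protocol for longitudinal data. In \emph{PODS}, 2022.

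\bibitem{Warner65}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{J. Amer. Statist. Assoc.}, 60(309), 1965.

\bibitem{ZWC22}
M.~Zhou, T.~Wang, T.-H.~H. Chan, G.~Fanti, and E.~Shi.
Locally differentially private sparse vector aggregation.
In \emph{IEEE S\&P}, 2022.

\end{thebibliography}

\appendix

\section{Unbiased Linear Estimators}
\label{app:linear}

Event-level reports are often used to form unbiased estimates of counts. For
this use the factor $\log^2T$ disappears. The proof combines
Lemma~\ref{lem:ball} with the standard rotation that makes a factorization
lower triangular (cf.~\cite{DMR22}).

\begin{proposition}
Let $\eps\in(0,1]$ and $t_1\le\dots\le t_m$, and let $w_j:\cX\to\mathbb R$
depend only on $x_{\le t_j}$. Suppose that the report of an $\eps$-DP
randomizer $Q$ gives an unbiased estimator of each $w_j(x)$ with variance at
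most $\sigma_j^2$. Then a single device can send $\eps$-DP real-time reports
that give, by step $t_j$, an unbiased estimator of $w_j(x)$ with variance at
most $1280\,\sigma_j^2$.
\end{proposition}

\begin{proof}
Let $\widehat w_j$ be the offline estimators, and work in $L^2(\nu)$ for
$\nu=Q(\cdot\mid x^\circ)$. Set $\phi_j=\widehat w_j-w_j(x^\circ)$ and
$\psi_x=(Q(\cdot\mid x)/\nu-1)/(2\eps)$. Then $\|\phi_j\|\le\sigma_j$,
$\|\psi_x\|\le1$, and
$w_j(x)=w_j(x^\circ)+2\eps\langle\phi_j,\psi_x\rangle$.

Apply Gram--Schmidt to $\phi_1,\dots,\phi_m$ to obtain $e_1,\dots,e_m$, with
$e_j=0$ when $\phi_j$ lies in the span of its predecessors. The numbers
$u_j=\langle e_j,\psi_x\rangle$ satisfy $\sum_ju_j^2\le1$. Each $u_j$ is an
affine function of $w_1(x),\dots,w_j(x)$, so the device can feed it to
Algorithm~\ref{alg:ball} at step $t_j$. By Lemma~\ref{lem:ball}(ii), the
estimator
\[
w_j(x^\circ)+32\sum_{i\le j}\langle\phi_j,e_i\rangle\,\xi_i
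\]
is unbiased. By Lemma~\ref{lem:ball}(i), its variance is at most
$\frac54\cdot32^2\,\|\phi_j\|^2\le1280\,\sigma_j^2$.
\end{proof}

\end{document}
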